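\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\win}{q_{\rm win}}

\title{Infinite Horizon Average Cost Control of Lattice Networks Subject to Total Variation Distance Ambiguity: The Exact Limits of Approximation and Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax average cost of a network of $N$ finite-state Markov control models on a $d$-dimensional torus with nearest-neighbor interaction. Each node pays a cost in $[0,1]$ determined by its own state and control, and its conditional distribution is only known to lie in a total variation ball of radius $R\in(0,2]$. No irreducibility, mixing or weak coupling is assumed. Let $\rho(R)$ be the percolation probability of oriented site percolation on the space-time lattice with parameter $1-R/2$.

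First, for fixed $d$, $R$, alphabets and $\varepsilon>0$, we compute in $O(N)$ arithmetic operations an interval of length at most $\rho(R)+\varepsilon$ which contains the minimax cost per node. We also obtain a stationary policy of bounded observation range whose worst-case cost per node lies in the same interval.

Second, we show that $\rho(R)$ cannot be lowered in either statement. If $R$ is rational and $\rho(R)>0$, then for suitable fixed alphabets it is EXPTIME-hard, and hence impossible in polynomial time, to find an interval of length $\rho(R)-\varepsilon$. There are also networks on which every policy of bounded observation range loses $\rho(R)-o(1)$ per node.

Thus the problem has a sharp transition at the radius $R_c=2(1-p_c)$, where $p_c$ is the critical probability of the percolation process. No unproved complexity hypothesis is used.
\end{abstract}

\section{Introduction}\label{sec.intro}
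Markov Control Models (MCMs) with ambiguous transition probabilities are usually treated as games between a controller and nature \cite{Iyengar,Nilim}. Tzortzis, Charalambous and Charalambous \cite{TCC} considered the infinite horizon average cost when nature chooses from a total variation ball of radius $R$. They described the maximizing distribution by water-filling, and examined how the value of $R$ affects dynamic programming and policy iteration. Finite models have since been studied extensively. The average cost equation has been analyzed with a constant gain \cite{WangSi} and in the multichain case \cite{WangAtia}, and discounted problems admit strongly polynomial algorithms when the discount factor is fixed \cite{Asadi,ZhongYe}.

These results measure a model by its number of states. For a network of $N$ interacting components that number is exponential in $N$, and an optimal policy may require every controller to observe every component. We therefore ask two questions. How accurately can the minimax average cost of a network be computed in time polynomial in $N$? How much is lost if each controller observes only its surroundings?

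For nearest-neighbor networks on a torus we answer both questions exactly, in the worst case over nominal models. The two answers are the same number $\rho(R)$, the percolation probability of oriented site percolation with parameter $1-R/2$. This number vanishes precisely when $R$ is at least a critical radius $R_c$. From $R_c$ on, ambiguity by itself makes every such network tractable, however strongly its nodes interact. Below $R_c$ some networks provably require exponential time.

The paper is arranged as follows. Section \ref{sec.disc} defines the model, states the results and relates them to earlier work. Section \ref{sec.prelim} collects the facts we need about total variation balls and oriented percolation. Section \ref{sec.upper} gives the algorithm and the decentralized policy. Section \ref{sec.lower} proves the computational lower bound. Section \ref{sec.ex} contains two examples, the second of which proves the lower bound for decentralized policies.

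\subsection{Discussion of the Main Results}\label{sec.disc}

\subsubsection{The Nominal Network MCM}
Fix $d\ge1$. For $n\ge3$ let $\Lambda=(\Z/n\Z)^d$ be the set of nodes, let $N=n^d$, and let $\cN(i)=\{i,i\pm e_1,\dots,i\pm e_d\}$. Distances between nodes are measured in the supremum norm. A \emph{network} consists of the following.
\begin{enumerate}
\item[a)] State Space. ${\cal X}=\cS^\Lambda$, where $\cS$ is a finite alphabet. The state of node $i$ is $x(i)$.
\item[b)] Control Space. ${\cal U}=\cA^\Lambda$, where $\cA$ is a finite alphabet. The control at node $i$ is $u(i)$.
\item[c)] Nominal Distributions. For each node, a distribution $Q^o_i(\cdot|x,u)$ on $\cS$ which depends on $(x,u)$ only through the nodes in $\cN(i)$.
\item[d)] One-Stage Cost. $f(x,u)=\sum_i f_i(x(i),u(i))$, where $0\le f_i\le1$.
\end{enumerate}
The data may differ from node to node. For fixed alphabets they form a table of $O(N)$ numbers, which is the input of the algorithms below.

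\begin{definition}
A policy chooses $u_t$ as a function of $x_0,\dots,x_t$ and of a random seed. It is stationary if $u_t=g(x_t)$ for a fixed map $g$. It is $r$-local if each $u_t(i)$ is a function of the seed and of the past and present states of the nodes within distance $r$ of $i$.
\end{definition}

Thus local controllers may have unlimited memory and common randomness, but they do not exchange messages.

Without ambiguity, optimal control of compactly described MCMs is EXPTIME-hard \cite{Littman,PT}. Scalable methods for the average cost of networks have been obtained under a bound on the strength of the interactions \cite{Qu}. We impose no such bound.

\subsubsection{The Network MCM with Total Variation Distance Ambiguity}
As in \cite{TCC}, let $\|\nu-\mu\|_{TV}=\sum_s|\nu(s)-\mu(s)|\in[0,2]$. Modeling errors of a fixed size at many nodes can bring the distance between the joint distributions arbitrarily close to $2$. For this reason we attach one ball to each node. Factored models with imprecise probabilities go back at least to \cite{Delgado}.

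\begin{definition}
For $R\in(0,2]$, the class of true conditional distributions is
\[
\mathbf{B}_R(x,u)\triangleq\Big\{\bigotimes_{i\in\Lambda}Q_i:\ \|Q_i-Q^o_i(\cdot|x,u)\|_{TV}\le R\ \text{ for all }i\Big\}.
\]
Throughout the paper, $\delta\triangleq R/2$ and $p\triangleq1-\delta$.
\end{definition}

The worst-case average cost of a policy $g$ and the minimax average cost are
\begin{equation}\label{eq.cost}
J(g,x)\triangleq\limsup_{t\to\infty}\frac1t\sup_Q\E^{g,Q}_x\Big\{\sum_{k=0}^{t-1}f(x_k,u_k)\Big\},\qquad J^*\triangleq\inf_gJ(g,x).
\end{equation}
Lemma \ref{lem.dp} shows that $J^*$ does not depend on $x$. In \eqref{eq.cost}, nature may be restricted to stationary kernels $Q(\cdot|x,u)\in\mathbf{B}_R(x,u)$, as in \cite{TCC}, or it may use the whole history. All results hold under both conventions. Indeed, our upper bounds on costs allow a history-dependent nature, while our lower bounds on costs use stationary kernels.

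\begin{definition}\label{def.perc}
On $\Z^d$ or on $\Lambda$, declare the sites $(i,t)$, $t\in\Z$, open independently with probability $p$. For a set $D$ of nodes let
\begin{equation}\label{eq.xi}
\xi^D_0=D,\qquad \xi^D_{t+1}=\{i:\ (i,t+1)\text{ is open and }\cN(i)\cap\xi^D_t\neq\emptyset\}.
\end{equation}
We write $\xi^i$ for $\xi^{\{i\}}$. On $\Z^d$ define
\[
\rho_t\triangleq\Prob\big(0\in\xi_t^{\Z^d}\big),\qquad \rho=\rho(R)\triangleq\lim_{t\to\infty}\rho_t .
\]
Let $p_c$ be the infimum of the $p$ for which $\rho>0$, and let $R_c\triangleq2(1-p_c)$.
\end{definition}

It is classical that $1/(2d+1)\le p_c<1$, so that $0<R_c\le 4d/(2d+1)$. By Theorem \ref{thm.perc} below, $\rho(R)=0$ if and only if $R\ge R_c$. We prove the following.

\textbf{Local Dynamic Programming (Theorem \ref{thm.upper}).}
Fix $R\in(0,2]$, $\varepsilon>0$ and the alphabets. In $O(N)$ arithmetic operations one can compute numbers $J_\pm$ and a stationary $r$-local policy $g$, with $r$ depending only on $(d,R,\varepsilon)$, such that
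\begin{equation}\label{eq.main}
J_-\le J^*\le J(g,x)\le J_+\le J_-+\big(\rho(R)+\varepsilon\big)N,\qquad\forall x\in{\cal X}.
\end{equation}

\textbf{The Limit of Approximation (Theorem \ref{thm.hard}).}
Let $R\in(0,R_c)$ be rational. For suitable fixed alphabets and every $\varepsilon\in(0,\rho(R))$, it is EXPTIME-hard to distinguish $J^*=N$ from $J^*\le(1-\rho(R)+\varepsilon)N$. Every deterministic algorithm which does so needs time exponential in $N^{1/d}$ for infinitely many $N$.

\textbf{The Limit of Decentralization (Theorem \ref{thm.local}).}
Let $R\in(0,R_c)$. There are networks with fixed alphabets on which every $r$-local policy satisfies $J(g,x)\ge J^*+(\rho(R)-o(1))N$, even when $r$ is a small constant multiple of $n$.

Consequently, for rational $R$, the infimum of the additive errors with which $J^*/N$ can be approximated in polynomial time, for all fixed alphabets, is exactly $\rho(R)/2$. For every $R\in(0,2]$, the worst-case loss per node of the best $r$-local policy tends to $\rho(R)$ as $r\to\infty$.

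The closest precedent we know for such a threshold is the computational transition of the hard-core model \cite{Weitz,Sly}, whose hard side assumes ${\rm NP}\ne{\rm RP}$. We know of no earlier exact threshold for average cost control. Several ingredients of the proofs are borrowed. The coupling in Section \ref{sec.upper} is a form of disagreement percolation \cite{BergMaes}, which is a standard way to prove ergodicity of noisy cellular automata \cite{MST}. Here the freedom of nature takes the place of noise. The bounds of Lemma \ref{lem.dp}(a) follow Odoni \cite{Odoni}, and cutting a lattice into blocks is a standard device for approximation schemes \cite{HM}. Section \ref{sec.lower} uses alternating Turing machines \cite{CKS}. It also stores each tape cell twice to detect errors, which is an elementary form of the redundancy used in fault-tolerant cellular automata \cite{Gacs}.

\section{Total Variation Distance Ambiguity and Oriented Percolation}\label{sec.prelim}

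\subsection{The Maximizing Distribution and the Dynamic Programming Equation}\label{sec.tv}
For distributions $\mu,\nu,\lambda$ on $\cS$ and any $E\subseteq\cS$, we have
\begin{align}
&\|\nu-\mu\|_{TV}\le R\ \Longrightarrow\ |\nu(E)-\mu(E)|\le\delta,\label{eq.event}\\
&\|(p\mu+\delta\lambda)-\mu\|_{TV}\le R.\label{eq.mix}
\end{align}
Given an ordering of $\cS$, the water-filling distribution is obtained from $\mu$ by moving mass $\delta$, or all the available mass if there is less, from the lowest elements to the highest one. It maximizes over the ball the mean of every function which is nondecreasing in that ordering \cite{CTLC,TCC}. An expectation under a product distribution is linear in each factor. Hence its maximum over $\mathbf{B}_R(x,u)$ is attained at a product of water-filling distributions, and there are at most $|\cS|!$ candidates for each node.

For $v:{\cal X}\to\mathbb{R}$ define
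\[
(Tv)(x)\triangleq\min_{u\in{\cal U}}\ \max_{Q\in\mathbf{B}_R(x,u)}\Big\{f(x,u)+\sum_zQ(z)v(z)\Big\}.
\]
For a stationary policy $g$, define $T_g$ in the same way with $u=g(x)$. These operators are monotone and commute with the addition of constants. The oscillator semi-norm is $\osc(v)=\max v-\min v$. The next lemma is standard, and we include its short proof.

\begin{lemma}\label{lem.dp}
Let $R\in(0,2]$.
\begin{enumerate}
\item[(a)] For every $v$ and $x$, every policy satisfies $J(g,x)\ge\min(Tv-v)$, and every stationary policy satisfies $J(g,x)\le\max(T_gv-v)$.
\item[(b)] There are a constant $J^*$ and a function $h$ such that $J^*+h=Th$. Moreover, $\inf_gJ(g,x)=J^*$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let nature use at each $(x,u)$ a distribution which maximizes the mean of $v$. Then
\[
f(x_k,u_k)+\E\{v(x_{k+1})|x_k,u_k\}-v(x_k)\ge\min(Tv-v).
\]
Summing over $k<t$ shows that the expected $t$-stage cost is at least $t\min(Tv-v)-\osc(v)$. Under a stationary policy $g$ and any behavior of nature, the same summation shows that it is at most $t\max(T_gv-v)+\osc(v)$.

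(b) For $\alpha\in(0,1)$ let $V_\alpha$ be the fixed point of the contraction $v\mapsto T(\alpha v)$. Then $0\le V_\alpha\le N/(1-\alpha)$. By \eqref{eq.mix}, nature can give any prescribed state probability at least $\delta^N$. Evaluating $V_\alpha=T(\alpha V_\alpha)$ at a minimizer of $V_\alpha$ gives
\[
\min V_\alpha\ge\alpha\big(\min V_\alpha+\delta^N\osc(V_\alpha)\big),
\]
so $\alpha\osc(V_\alpha)\le N\delta^{-N}$. The functions $h_\alpha=\alpha(V_\alpha-\min V_\alpha)$ are therefore bounded, and they satisfy $(1-\alpha)V_\alpha+h_\alpha=Th_\alpha$. Along some sequence $\alpha\uparrow1$, the first term converges to a constant $J^*$ and $h_\alpha$ converges to a function $h$. The last claim follows from (a), with $v=h$ and with $g$ attaining the minimum in $Th$.
\end{proof}

\subsection{Oriented Percolation on the Lattice and on the Torus}
On $\Z^d$ let
\[
\tau\triangleq\inf\{t:\xi^0_t=\emptyset\},\qquad\theta\triangleq\Prob(\tau=\infty),\qquad\chi\triangleq\sum_{t\ge0}\E|\xi^0_t|.
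\]
Reversing time gives $\rho_t=p\,\Prob(\tau\ge t)$ for $t\ge1$, and hence $\rho=p\theta$. We use the following known results.

\begin{theorem}\label{thm.perc}
For the process \eqref{eq.xi} on $\Z^d$ the following hold.
\begin{enumerate}
\item[(a)] If $p<p_c$, then $\chi<\infty$.
\item[(b)] If $p=p_c$, then $\theta=0$.
\item[(c)] If $p>p_c$, there are $C,\gamma>0$ such that $\Prob(t\le\tau<\infty)\le Ce^{-\gamma t}$ for all $t$.
\item[(d)] If $p>p_c$, there is $c_0\in(0,1]$ such that, almost surely on $\{\tau=\infty\}$, the sets $\xi^0_t$ and $\xi^{\Z^d}_t$ agree on $[-c_0t,c_0t]^d$ for all large $t$.
\end{enumerate}
\end{theorem}

Part (a) is due to Menshikov \cite{Menshikov} and to Aizenman and Barsky \cite{AB}. Parts (b)--(d) come from the work of Bezuidenhout and Grimmett \cite{BG} and of Durrett and Griffeath \cite{DG}. For oriented site percolation with an arbitrary finite neighborhood, which includes our model, see Hartarsky and Szab\'o \cite{HS}. Part (d) is the shape theorem for the coupled region. The limit shape is convex with nonempty interior, and here it is symmetric, so it contains a cube around the origin. Part (a) is used only for quantitative refinements, and part (b) only at $R=R_c$. We also use the inequality of Harris \cite{Harris}, by which increasing events are positively correlated.

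\begin{lemma}\label{lem.torus}
Let $p>p_c$. There are $\gamma_1,c_1>0$ such that, for all large $n$, the process on the torus has the following properties.
\begin{enumerate}
\item[(a)] $\Prob(i\in\xi^\Lambda_t)\ge\rho-e^{-\gamma_1n}$ for all $i\in\Lambda$ and $0\le t\le e^{\gamma_1n}$.
\item[(b)] $\Prob(\xi^i_{n^2}=\xi^\Lambda_{n^2})\ge c_1$ for all $i\in\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\lfloor n/5\rfloor$. A cube of radius $2\ell$ embeds in the torus, so events determined by paths inside such a cube have the same probabilities as on $\Z^d$.

(a) Call a site \emph{$k$-rooted} if it is the last site of an oriented path of $k$ open sites. Call it \emph{bad} if it is $\ell$-rooted but not $2\ell$-rooted. A site is bad with probability $\rho_\ell-\rho_{2\ell}\le Ce^{-\gamma\ell}$.

Suppose that $(i,t)$ is $\ell$-rooted and that $\Lambda\times[1,t]$ contains no bad site. Then $(i,t)$ is $2\ell$-rooted, so an open path leads to it from an $\ell$-rooted site at time $t-\ell$. Repeating this argument extends the path back to a time at most $0$. Hence $i\in\xi^\Lambda_t$, and
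\[
\Prob(i\in\xi_t^\Lambda)\ge\rho-tNCe^{-\gamma\ell}.
\]
For large $n$ this proves (a) with $\gamma_1=\gamma/11$.

(b) Let $w=\lfloor c_0\ell\rfloor$. For $y\in\Lambda$ let $E_y=\{\xi^y_\ell\ne\emptyset\}$, and let $E'_y$ be the event that $\xi^y_\ell$ and $\xi^\Lambda_\ell$ agree within distance $w$ of $y$. Then $\Prob(E_y)\ge\theta$. By Theorem \ref{thm.perc}(c) and (d), $\Prob(E_y\setminus E'_y)=o(1)$ as $n\to\infty$. If $z$ is within distance $w$ of $y$, the Harris inequality gives
\[
\Prob(z\in\xi^y_\ell)\ge\Prob\big(E_y\cap\{z\in\xi^\Lambda_\ell\}\big)-o(1)\ge\theta\rho/2
\]
for large $n$.

Fix an integer $k$ such that $kw\ge n$ for all large $n$. Any node $y$ can be reached from $i$ by $k$ jumps of length at most $w$. Disjoint time intervals are independent, so $\Prob(y\in\xi^i_{k\ell})\ge(\theta\rho/2)^k$. Choose a set $Y$ of at most $k^d$ nodes such that every node is within distance $w$ of $Y$. Two more applications of the Harris inequality give
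\[
\Prob(Y\subseteq\xi^i_{k\ell})\ge(\theta\rho/2)^{k^{d+1}},\qquad \Prob\Big(\bigcap_{y\in Y}E'_y\Big)\ge\theta^{k^d}-o(1).
\]
The second event implies $\xi^Y_\ell=\xi^\Lambda_\ell$. Shift it in time by $k\ell$, which makes it independent of the first event. When both occur, $\xi^i$ and $\xi^\Lambda$ coincide at time $(k+1)\ell$, and therefore at all later times. Finally, $(k+1)\ell\le n^2$ for large $n$.
\end{proof}

\section{Minimax Stochastic Control by Local Dynamic Programming}\label{sec.upper}
We first bound the effect of a change in the initial state on the value of the game. For $\alpha\in(0,1)$ consider the recursion
\begin{equation}\label{eq.W}
W_0=0,\qquad W_{k+1}=T(\alpha W_k).
\end{equation}
Since $0\le W_1\le N$, induction gives
\begin{equation}\label{eq.incr}
0\le W_{k+1}-W_k\le\alpha^kN.
\end{equation}
In the next lemma the sets $\cN(i)$ may be replaced by any sets of nodes, possibly empty, such that $Q_i^o$ depends on the state only through $\cN(i)$. The process $\xi$ is then defined by \eqref{eq.xi} with these sets.

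\begin{lemma}\label{lem.infl}
If $x$ and $y$ agree outside a set $D$ of nodes, then
\[
|W_k(x)-W_k(y)|\le G_k(D)\triangleq\sum_{t=0}^{k-1}\alpha^t\,\E|\xi^D_t|.
\]
\end{lemma}
\begin{proof}
The claim is trivial for $k=0$. Assume it for $k$. Let $u$ attain the minimum in $W_{k+1}(y)$. Let $Q=\bigotimes_iQ_i$ maximize the mean of $W_k$ over $\mathbf{B}_R(x,u)$, and let $Z$ have distribution $Q$, independently of the percolation variables.

Define $Z'$ as follows. For $i\notin\xi^D_1$ let $Z'(i)=Z(i)$. For $i\in\xi^D_1$ let $Z'(i)$ be an independent sample from $Q^o_i(\cdot|y,u)$. The coordinates of $Z'$ are independent. If $\cN(i)\cap D=\emptyset$, then $Z'(i)$ has distribution $Q_i$, and the balls of node $i$ at $(x,u)$ and at $(y,u)$ coincide. Otherwise $Z'(i)$ has distribution $pQ^o_i(\cdot|y,u)+\delta Q_i$, which is admissible by \eqref{eq.mix}. Thus the distribution of $Z'$ belongs to $\mathbf{B}_R(y,u)$.

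Since $Z$ and $Z'$ agree outside $\xi^D_1$, the induction hypothesis gives
\begin{align*}
W_{k+1}(x)-W_{k+1}(y)&\le f(x,u)-f(y,u)+\alpha\,\E\{W_k(Z)-W_k(Z')\}\\
&\le|D|+\alpha\,\E\, G_k(\xi^D_1)=G_{k+1}(D).
\end{align*}
Exchanging $x$ and $y$ completes the induction.
\end{proof}

\subsection{Local Value Iteration Algorithm}
The algorithm has as parameters a rational $\alpha\in(0,1)$ and positive integers $k$, $L$ and $K$, where
\begin{equation}\label{eq.K}
K\ge\sum_{t\ge0}\alpha^t\,\E|\xi^0_t|\qquad\text{(process on $\Z^d$)}.
\end{equation}
The sum is finite because $|\xi^0_t|\le(2t+1)^d$.

\begin{algorithm}\label{alg.local}
(Local value iteration, for $n\ge L$)
\begin{enumerate}
\item (Cutting) Split $\Z/n\Z$ into intervals with lengths in $[L,2L)$. Products of $d$ such intervals are called blocks. A node is a boundary node if one of its coordinates is an endpoint of its interval. Replace the nominal distribution of every boundary node by a fixed point mass. Each block $B$ is now a separate network, with operator $T^B$.
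\item (Iteration) On each block, compute $W^B_k$ and $W^B_{k+1}$ by \eqref{eq.W}, using water-filling for the maximization.
\item (Policy) On each block, let $g$ choose controls which attain the minimum in $T^B(\alpha W^B_k)$.
\item (Bounds) Return $g$ and
\begin{align*}
J_-&=\sum_B\min\big(W^B_{k+1}-\alpha W^B_k\big)-\frac{2dK}{L}N,\\
J_+&=\sum_B\max\big(W^B_{k+1}-\alpha W^B_k\big)+\frac{2dK}{L}N.
\end{align*}
\end{enumerate}
\end{algorithm}

We can now state the first main result.

\begin{theorem}\label{thm.upper}
Let $d\ge1$, $R\in(0,2]$ and $\varepsilon>0$. There is $L=L(d,R,\varepsilon)$ for which the following hold.
\begin{enumerate}
\item[(a)] Every network has a stationary $2L$-local policy $g$ and numbers $J_\pm$ which satisfy \eqref{eq.main}.
\item[(b)] These can be computed with $O(N)$ arithmetic operations and comparisons, where the constant depends only on $d,R,\varepsilon,|\cS|,|\cA|$. For rational $R$ and rational data, the running time is polynomial in the length of the input.
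\item[(c)] If $R>R_c$, one can take $L=\lceil12d\lceil\chi\rceil/\varepsilon\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\rho_t\to\rho$, we can choose $\alpha$ such that $(1-\alpha)\sum_t\alpha^t\rho_t\le\rho+\varepsilon/3$. Then choose $k$ with $\alpha^k\le\varepsilon/3$, choose $K$ as in \eqref{eq.K}, and let $L=\lceil12dK/\varepsilon\rceil$. If $R>R_c$, then $K=\lceil\chi\rceil$ is admissible for every $\alpha$, which gives (c).

Suppose that $n\ge L$, and run Algorithm \ref{alg.local}. Let $\widetilde T$ be the operator of the cut network, and let $W_k$ be its iterates \eqref{eq.W}. The costs are additive over blocks, and the control sets and ambiguity classes are products over blocks. Hence $W_k=\sum_BW^B_k$. With $v=\alpha W_k$ we have $\widetilde T_gv=\widetilde Tv=W_{k+1}$.

Apply Lemma \ref{lem.infl} to the cut network, with $\cN(i)=\emptyset$ at the boundary nodes. Each block embeds in $\Z^d$, and its percolation process is contained in the process on $\Z^d$. Taking for $D$ a single node shows that $v$ changes by at most $K$ when one coordinate changes. Taking $D=\Lambda$ shows that $\osc(W_k)\le N\sum_t\alpha^t\rho_t$. Now
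\[
\widetilde Tv-v=(1-\alpha)W_k+(W_{k+1}-W_k),
\]
so \eqref{eq.incr} yields
\begin{equation}\label{eq.res}
\osc(\widetilde Tv-v)\le(\rho+2\varepsilon/3)N.
\end{equation}

There are at most $2dN/L$ boundary nodes. For fixed $(x,u)$, an admissible product distribution of the original network can be turned into one of the cut network, and conversely, by changing only the factors at boundary nodes. This changes the mean of $v$ by at most $2dKN/L$. Therefore
\[
Tv\ge\widetilde Tv-\frac{2dK}LN,\qquad T_gv\le\widetilde Tv+\frac{2dK}LN.
\]
The function $\widetilde Tv-v$ is a sum of functions of disjoint blocks, so its minimum and maximum are the sums in step 4. Lemma \ref{lem.dp} gives $J_-\le J^*\le J(g,x)\le J_+$. By \eqref{eq.res},
\[
J_+-J_-\le(\rho+2\varepsilon/3+4dK/L)N\le(\rho+\varepsilon)N.
\]
Each block has fewer than $(2L)^d$ nodes, so by Section \ref{sec.tv} it requires a bounded number of operations. The final sums have at most $N$ terms. This proves (a) and (b) for $n\ge L$.

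If $n<L$, treat the whole torus as one block and do not cut it. Every policy is then $2L$-local. All sites at a given time are closed with probability $\delta^N$, so Lemma \ref{lem.infl} gives $\osc(W_k)\le N\delta^{-N}$ for every $\alpha$ and $k$. Choose new values of $\alpha$ and $k$ with $(1-\alpha)\delta^{-L^d}+\alpha^k\le\varepsilon$. The same argument then applies, without the boundary terms.
\end{proof}

\section{Minimax Stochastic Control Below the Critical Radius}\label{sec.lower}
Throughout this section $0<R<R_c$, so that $p_c<p<1$. We construct networks in which a short line of nodes plays a game, while the remaining nodes pass on a flag which makes their cost zero. A flag is raised when the controller wins the game, or when nature is caught altering it. If nature can win the game by its rules, no flag need ever appear. Otherwise flags appear, although exponentially rarely. Lemma \ref{lem.torus} shows that they last long enough to occupy a fraction $\rho$ of space and time.

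\subsection{Game Machines and Their Networks}\label{sec.constr}

\begin{definition}
A game machine of length $m$ has cells $1,\dots,m$, a finite tape alphabet $\Gamma$, and one head with a finite set $\cH$ of states, which contains distinct states $q_0$ and $\win$. Every state other than $\win$ is owned either by the controller or by nature. In one move, the owner of the current state chooses a bit. The position of the head, its state, the scanned symbol and this bit determine a new symbol, a new state, and a displacement in $\{-1,0,1\}$ which keeps the head on the tape.

The machine is \emph{winning} if the controller can force the state $\win$ from every configuration with state $q_0$. It is \emph{losing} if nature can avoid $\win$ forever from every such configuration.
\end{definition}

There are $M=m|\cH||\Gamma|^m$ configurations. If the controller can force $\win$ from a configuration, then backward induction shows that it can do so within $M$ moves.

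\emph{Words.} A \emph{cell content} is a tape symbol together with a mark. A mark is $\triangleright$, $\triangleleft$, or a \emph{head mark}. A head mark is either a state $q\in\cH$ or a pair $(q,b)$ with $q\ne\win$ and $b\in\{0,1\}$.

Fix two contents $a_0$ and $a_{m+1}$, with marks $\triangleright$ and $\triangleleft$ respectively. A word $a_0a_1\cdots a_{m+1}$ is \emph{valid} if the marks of every two adjacent cells form one of the \emph{allowed pairs}
\[
(\triangleright,\triangleright),\qquad(\triangleright,\text{head mark}),\qquad(\text{head mark},\triangleleft),\qquad(\triangleleft,\triangleleft).
\]
A valid word has exactly one head mark.

Let $\cA=\{0,1,\text{restart}\}$, and attach to each cell $j$ a control $u(j)\in\cA$ and a register $b_j\in\{0,1,\bot\}$. A valid word whose head mark is at cell $j$, and is not $\win$, is updated as follows.
\begin{enumerate}
\item[(W1)] If the mark is a state and $u(j)=\text{restart}$, the mark becomes $q_0$.
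\item[(W2)] If the mark is a state $q$ of the controller and $u(j)\in\{0,1\}$, it becomes $(q,u(j))$.
\item[(W3)] If the mark is a state $q$ of nature and $u(j)\in\{0,1\}$, it becomes $(q,b_j)$ when $b_j\ne\bot$. When $b_j=\bot$ the word does not change, and the step is called \emph{idle}.
\item[(W4)] If the mark is $(q,b)$, the move of the machine with bit $b$ is carried out. If the head leaves the cell, the cell receives the mark $\triangleright$ or $\triangleleft$ which keeps the word valid.
\end{enumerate}
In all cases, the new content $a'_i$ of a cell $i\in\{1,\dots,m\}$ is a function of $i$, $a_{i-1}$, $a_i$, $a_{i+1}$, $u(i)$ and $b_i$. The two end contents never change.

\emph{The network.} Let $n\ge\max(3,2m)$. The nodes $je_1$ with $0\le j\le m$ are called \emph{machine nodes} and are denoted by $j$. The alphabet $\cS$ consists of a flag $\star$ and of all triples formed by two cell contents and a register value. Machine node $j$ is meant to hold $(a_j,a_{j+1},b_j)$, so every cell of the tape is stored twice. The cost of any node is $0$ in state $\star$ and $1$ otherwise.

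Machine node $j$ \emph{passes its test} if all of the following hold:
\begin{itemize}
\item its two marks form an allowed pair, and neither of them is $\win$;
\item when $j<m$, its copy of $a_{j+1}$ agrees with the copy held by node $j+1$;
\item when $j=0$ or $j=m$, its copy of $a_0$ or $a_{m+1}$, respectively, is the prescribed one.
\end{itemize}
A state of the network is \emph{regular} if it contains no flag and all tests are passed. Thus a regular state holds a valid word whose head mark is not $\win$.

Let $\beta=\min(\delta,1/2)$ and $\kappa=2\beta-\delta>0$. The nominal transition of a node $i$ is given by the first of the following rules which applies.
\begin{enumerate}
\item[(N1)] If some node of $\cN(i)$ is in state $\star$, the next state is $\star$.
\item[(N2)] If $i$ is not a machine node, the next state is a fixed symbol other than $\star$.
\item[(N3)] If $i$ is a machine node which fails its test, the next state is $\star$.
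\item[(N4)] Machine node $j$ moves to $(a'_j,a'_{j+1},b)$, where $b$ equals $0,1,\bot$ with probabilities $\beta,\beta,1-2\beta$.
\end{enumerate}
The pair in (N4) depends on $a_{j-1},\dots,a_{j+2}$ and on the controls and registers at $j$ and $j+1$, omitting cells which do not exist. All of these are available in $\cN(j)$. If what node $j$ sees cannot occur in a regular state, the pair is defined arbitrarily. The alphabets depend only on $\cH$ and $\Gamma$.

\subsection{The Minimax Average Cost of the Network}

\begin{lemma}\label{lem.losing}
If the machine is losing, then $J^*=N$.
\end{lemma}
\begin{proof}
Call a configuration of the machine \emph{safe} if nature can avoid $\win$ from it. Call a bit safe at a configuration if it leads to a safe configuration. All configurations with state $q_0$ are safe. At a safe configuration of the controller both bits are safe. At a safe configuration of nature at least one bit is safe.

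Let ${\cal X}_0$ be the set of regular states of the following two kinds. In the first kind, the word is a safe configuration, and if its state belongs to nature, then the register at the head is $\bot$ or a safe bit. In the second kind, the head mark is $(q,b)$ and $b$ is safe. The set ${\cal X}_0$ is not empty.

Let $x\in{\cal X}_0$ and let $u$ be any control. Rules (W1)--(W4) determine the next word, which is again a safe configuration or has a safe pending bit. If this word has a state of nature at a cell $j$, let nature select a safe bit and transfer to it, at node $j$, the probability $\beta$ of the other bit. This change has total variation $2\beta\le R$. In all other cases, and at all other nodes, let nature use the nominal distribution.

Under this stationary kernel the process never leaves ${\cal X}_0$, where the cost is $N$. Hence $J(g,x)=N$ for all $g$ and all $x\in{\cal X}_0$. Lemma \ref{lem.dp}(b) completes the proof.
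\end{proof}

\begin{lemma}\label{lem.spark}
Suppose that the machine is winning, and let
\[
t_0=\lceil2M(2+1/\kappa)\rceil+5,\qquad\eta=\tfrac12p^{m+1}.
\]
There is a policy under which, for every initial state and every behavior of nature, a flag is present at some time $t\le t_0$ with probability at least $\eta$.
\end{lemma}
\begin{proof}
In a transition from a regular state, say that machine node $j$ has a \emph{fault} if its new state is not of the form $(a'_j,a'_{j+1},\cdot)$ prescribed by (N4). Let $\sigma$ be the first time $t\ge0$ at which $x_t$ is not regular or the transition into $x_t$ had a fault. Before time $\sigma$ the word evolves by (W1)--(W4).

The controller waits at most one step until the head mark is a state, and then orders a restart. Afterwards it plays a strategy which forces $\win$ within $M$ moves. From time $\sigma$ on, its controls are arbitrary.

Each move takes two steps in addition to its idle steps. Suppose that a step is idle, with the head at $j$. By \eqref{eq.event}, node $j$ moves to $(a'_j,a'_{j+1},\bot)$ with conditional probability at most $1-2\beta+\delta=1-\kappa$. Otherwise there is a fault, or the next step is not idle. Hence each move has on average at most $1/\kappa$ idle steps before $\sigma$. A state with mark $\win$ is not regular, so $\E\sigma\le2+M(2+1/\kappa)$. By Markov's inequality,
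\begin{equation}\label{eq.sigma}
\Prob(\sigma<t_0)\ge1/2.
\end{equation}

If exactly one machine node has a fault, the new state is not regular. Indeed, that node either holds a flag, or holds a wrong end content, or disagrees with a neighbor which has no fault. Condition on a history with $\sigma\ge t\ge1$ and on the choices of both players at time $t-1$. The faults in the next transition are independent. By \eqref{eq.event}, their probabilities $\pi_0,\dots,\pi_m$ are at most $\delta$. Therefore
\[
\Prob(\text{exactly one fault})=\sum_j\pi_j\prod_{i\ne j}(1-\pi_i)\ge p^m\sum_j\pi_j\ge p^m\,\Prob(\text{some fault}).
\]
If $\sigma=t$ and there was no fault, then $x_t$ is not regular by the definition of $\sigma$. It follows that, for every $t\ge0$,
\begin{equation}\label{eq.caught}
\Prob(\sigma=t,\ x_t\text{ is not regular})\ge p^m\,\Prob(\sigma=t).
\end{equation}

In a state which is not regular, (N1) or (N3) applies to some node. By \eqref{eq.event}, that node holds a flag one step later with probability at least $p$. Together with \eqref{eq.sigma} and \eqref{eq.caught}, this proves the lemma.
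\end{proof}

\begin{lemma}\label{lem.winning}
There is an integer $C_0\ge3$, depending only on $d,R,|\cH|,|\Gamma|$, with the following property. If the machine is winning and $n\ge C_0m$, then
\[
J^*\le(1-\rho+o(1))N,
\]
where $o(1)\to0$ as $n\to\infty$, uniformly over such machines.
\end{lemma}
\begin{proof}
Let $U_{i,t}$ be independent and uniform on $[0,1]$. Generate $x_t(i)$ from $U_{i,t}$ in such a way that $x_t(i)=\star$ exactly when $U_{i,t}$ is smaller than the probability which nature assigns to $\star$. Call $(i,t)$ open if $U_{i,t}<p$. Let $F_t$ be the set of nodes which hold a flag at time $t$. By (N1) and \eqref{eq.event},
\begin{equation}\label{eq.dom}
F_{t+1}\supseteq\{i:\ (i,t+1)\text{ is open and }\cN(i)\cap F_t\ne\emptyset\}.
\end{equation}

Divide time into trials of length $t_0+n^2$. In each trial let the controller start the policy of Lemma \ref{lem.spark} afresh. Given the past, with probability at least $\eta$ a flag is present within $t_0$ steps of the start of the trial. Let $s$ be the first such time, and let $i$ be the first node of $F_s$ in some fixed order. The variables $U_{\cdot,t}$ with $t>s$ are independent of the history up to the stopping time $s$. By Lemma \ref{lem.torus}(b), with conditional probability at least $c_1$ the percolation processes started at time $s$ from $\{i\}$ and from $\Lambda$ coincide at time $s+n^2$. Call the trial successful in that case.

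The process started from $\Lambda$ at time $s$ contains the process $\xi^\Lambda$ started at time $0$. So, by \eqref{eq.dom}, $F_t\supseteq\xi^\Lambda_t$ at all times after the end of a successful trial. The first $\lceil n/(c_1\eta)\rceil$ trials all fail with probability at most $e^{-n}$. Their total length is
\[
t_1=\lceil n/(c_1\eta)\rceil(t_0+n^2)\le n^3e^{C_1m},
\]
where $C_1$ depends only on $d,R,|\cH|,|\Gamma|$.

Take $C_0\ge\max(3,2C_1/\gamma_1)$ and $t_2=\lfloor e^{\gamma_1n}\rfloor$. Then $t_1/t_2\to0$. For $t_1\le t<t_2$, Lemma \ref{lem.torus}(a) gives
\[
\E|F_t|\ge N(\rho-e^{-\gamma_1n}-e^{-n}).
\]
The cost at time $t$ is $N-|F_t|$. Hence the expected cost of the first $t_2$ stages is at most
\[
t_2N\big(1-\rho+e^{-\gamma_1n}+e^{-n}+t_1/t_2\big).
\]
This holds for every initial state and every behavior of nature. Repeating the policy every $t_2$ steps proves the lemma.
\end{proof}

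\subsection{Limitations of All Algorithms}
We use two classical results. By Chandra, Kozen and Stockmeyer \cite{CKS}, the languages accepted by alternating Turing machines in linear space are exactly those decidable in deterministic time $2^{O(m)}$ on inputs of length $m$. By the time hierarchy theorem \cite{HartmanisStearns}, this class contains a language which is not decidable in time $O(2^m)$. By padding, it also contains an EXPTIME-complete language.

The second main result is the following.

\begin{theorem}\label{thm.hard}
Let $d\ge1$ and let $R\in(0,R_c)$ be rational. There are finite alphabets $\cS,\cA$ and a constant $c>0$ such that the following hold for every $\varepsilon\in(0,\rho(R))$.
\begin{enumerate}
\item[(a)] For networks with these alphabets and rational data, it is EXPTIME-hard to distinguish $J^*=N$ from $J^*\le(1-\rho(R)+\varepsilon)N$.
\item[(b)] Every deterministic Turing machine which makes this distinction has worst-case running time greater than $2^{cN^{1/d}}$ for infinitely many $N$.
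\end{enumerate}
In particular, no deterministic polynomial time algorithm always returns an interval of length at most $(\rho(R)-\varepsilon)N$ which contains $J^*$.
\end{theorem}
\begin{proof}
Let ${\cal L}$ be the disjoint union of the two languages above. It is EXPTIME-hard, it is not decidable in time $O(2^m)$, and it is accepted by an alternating machine in linear space. By the usual normalizations, we may assume that this machine has one head, makes binary choices, and uses only the $m$ cells occupied by its input. We may also assume that these cells carry a read-only input track and a work track.

Given an input $\omega$ of length $m$, define a game machine as follows. Its tape is the work track. The symbols of $\omega$ and the locations of the two ends are built into the position-dependent transition table. Existential states belong to the controller, and universal states belong to nature. The accepting state is $\win$, and a rejecting state repeats forever. From $q_0$ the head walks to cell $m$, erases the tape while walking back to cell $1$, and then starts the alternating machine.

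This game machine is winning if $\omega\in{\cal L}$ and losing otherwise. Its sets $\cH$ and $\Gamma$ do not depend on $\omega$. Its network with $n=C_0m$ can be written down in time polynomial in $m$. If $\omega\notin{\cal L}$, then $J^*=N$ by Lemma \ref{lem.losing}. If $\omega\in{\cal L}$ and $m$ is large, then $J^*\le(1-\rho+\varepsilon)N$ by Lemma \ref{lem.winning}. The finitely many remaining inputs are handled by a table. This proves (a).

Let $c=1/(2C_0)$. An algorithm with running time at most $2^{cn}$ for all large $n$ would decide ${\cal L}$ in time $O(2^{m/2})$, which is impossible. This proves (b).

Finally, an interval of length at most $(\rho-\varepsilon)N$ cannot contain both $N$ and a number which is at most $(1-\rho+\varepsilon/2)N$. Testing whether it contains $N$ therefore makes the distinction in (a), with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\section{Examples}\label{sec.ex}
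We give two examples. The first shows that the transition at $R_c$ is visible in the oscillator semi-norm of the solution of the dynamic programming equation. The second shows that the loss $\rho(R)$ of the policy in Theorem \ref{thm.upper} cannot be avoided by local policies.

\subsection{The Oscillator Semi-Norm of the Relative Value Function}
Let $0<R<R_c$, and consider the network which has no machine nodes, so that only (N1) and (N2) apply. Started without flags, the nominal process never produces one. Hence $J^*=N$.

Now start with a flag at every node, and let $t_2=\lfloor e^{\gamma_1n}\rfloor$. By \eqref{eq.dom} and Lemma \ref{lem.torus}(a), for large $n$ the expected cost of the first $t_2$ stages is at most $t_2N(1-\rho+e^{-\gamma_1n})$, whatever nature does. On the other hand, if $J^*+h=Th$, then the proof of Lemma \ref{lem.dp}(a) shows that nature can make this cost at least $t_2N-\osc(h)$. Thus every solution satisfies
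\[
\osc(h)\ge N\lfloor e^{\gamma_1n}\rfloor\big(\rho-e^{-\gamma_1n}\big).
\]

This cannot happen for $R>R_c$. On the torus, $\E|\xi^i_t|$ is at most its value on $\Z^d$. To see this, lift the process one time step after another, giving each examined site one lift in the neighborhood of the lift of an occupied predecessor. Distinct sites receive distinct lifts. By Lemma \ref{lem.infl}, with $k\to\infty$ and then $\alpha\uparrow1$, the function $h$ constructed in Lemma \ref{lem.dp} changes by at most $\chi$ when one coordinate changes. Hence every network has a solution with $\osc(h)\le\chi N$.

\subsection{A Network Which Requires Centralized Control}
Consider the following game machine of length $m$. Its tape holds an $m$-bit counter, and cell $1$ holds one additional bit, called the secret. From $q_0$ the machine sets the counter to zero and goes to cell $1$. It then performs rounds of the following form.
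\begin{enumerate}
\item At cell $1$, nature chooses a bit, which is written down as the secret. The state of the head does not record it.
\item The head walks to cell $m$, in a way which does not depend on the secret.
\item At cell $m$, the controller chooses a bit, called the guess. The head carries it back to cell $1$.
\item If the guess differs from the secret, the machine enters $q_0$. Otherwise the round \emph{succeeds} and the counter is increased by one. If the counter overflows, the machine enters $\win$. If it does not, the head returns to cell $1$ for another round.
\end{enumerate}
The only state owned by the controller is the one in which the guess is made. All other states except $\win$ belong to nature, and their bits are ignored except in step 1. This prevents the controllers from passing messages through the head marks.

\begin{theorem}\label{thm.local}
Let $d\ge1$ and $0<R<R_c$. Consider the network of the machine above, with $m=\lfloor n/C_0\rfloor$ and $C_0$ as in Lemma \ref{lem.winning}. As $n\to\infty$,
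\[
J^*\le(1-\rho(R)+o(1))N,
\]
while every $(m-2)$-local policy $g$ satisfies, for all $x$,
\[
J(g,x)\ge\big(1-\delta^{-N}2^{-2^m}\big)N=(1-o(1))N.
\]
\end{theorem}
\begin{proof}
A controller which sees the whole tape can always guess correctly. So the machine is winning, and the first claim is Lemma \ref{lem.winning}.

For the second claim, fix a regular state $z$ with head mark $q_0$. Let nature use the nominal distributions at regular states. At all other states let it use $pQ^o_i(\cdot|x,u)+\delta\mathbf{1}_{z(i)}$ at each node $i$, where $\mathbf{1}_{z(i)}$ is the point mass at $z(i)$. This stationary kernel is admissible by \eqref{eq.mix}. From a state which is not regular it leads to $z$ with probability at least $\delta^N$. We call such a transition a \emph{repair}. The process can leave the set of regular states only by reaching the mark $\win$.

We claim that a round which begins in a regular state succeeds with conditional probability at most $1/2$, given the seed and all earlier states. Generate each nominal register value from two independent variables: an indicator of probability $2\beta$, which decides whether the value differs from $\bot$, and a fair bit. If a restart takes effect before a secret is available, the round fails. Otherwise let $s$ be the first time in the round at which the register of node $1$ differs from $\bot$, and let $b$ be its fair bit. The time $s$ is determined without reference to $b$.

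Fix all random variables other than $b$. The secret is stored only at nodes $0$ and $1$. Until the guess, the controls influence the state only through restarts, and a restart makes the round fail. In the absence of a restart, the time of the guess and the states of all nodes other than $0$ and $1$ up to that time are the same for both values of $b$. Nodes $0$ and $1$ are at distance at least $m-1$ from node $m$, so the control applied at node $m$ at that time is also the same. Hence the round succeeds for at most one value of $b$, which proves the claim.

To reach $\win$ from $z$, the machine must complete $2^m$ successful rounds in a row. By the claim, the probability that such a series begins at a given time is at most $2^{-2^m}$. Between two consecutive repairs there is at least one such series. Therefore the expected number of repairs in the first $t$ steps is at most $1+t2^{-2^m}$.

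Let $I_t$ be the number of times before $t$ at which the state is not regular. The expected number of repairs is at least $\delta^N\E I_t$. Hence
\[
\E I_t\le\delta^{-N}\big(1+t2^{-2^m}\big).
\]
Every regular state has cost $N$, so dividing by $t$ and letting $t\to\infty$ gives the stated bound. Finally, $\delta^{-N}2^{-2^m}\to0$, because $N=n^d$ while $m$ grows linearly in $n$.
\end{proof}

\section{Conclusions}
We have determined the worst-case limits of polynomial time approximation and of local control for the minimax average cost of nearest-neighbor networks on a torus, with finite alphabets and a total variation ball at each node. Both limits are given by the oriented percolation probability $\rho(R)$. For $R\ge R_c$, every such network can be solved to any fixed accuracy per node with a linear number of operations, and stationary local policies are nearly optimal. For $0<R<R_c$, local policies can lose $\rho(R)$ per node, and, when $R$ is rational, locating the cost per node in an interval of any fixed length below $\rho(R)$ takes time exponential in $N^{1/d}$.

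The results have three limitations. The constant in the $O(N)$ bound grows exponentially with the volume of a block. The lower bounds concern specially constructed networks, and do not preclude better results under further assumptions on the nominal model. Finally, Theorem \ref{thm.hard} concerns the minimax cost itself, and we have not determined the complexity of implementing a nearly optimal centralized policy below $R_c$.

\end{document}
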